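# UNCROSSING IN LOGARITHMICALLY MANY ROUNDS AND A CLASS OF GREEDILY APPROXIMABLE LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

Queyranne, Spieksma and Tardella (1998) defined a dual pair of linear programs on a sublattice $B$ of a finite product of chains, and proved that a greedy algorithm is optimal for all demands exactly when the cost function is submodular. We show that, if $B$ has height $h\ge2$, then every feasible solution, with arbitrary real weights, can be transformed exactly into the greedy solution by $O(\log h)$ rounds of simultaneous fractional swaps. Consequently, if $w(0)=0$ and $w(a\vee b)+w(a\wedge b)\le\alpha(w(a)+w(b))$ on $B$, then the greedy solution is within a factor $h^{O(\log\alpha)}$ of the optimum, uniformly in $\alpha\ge1$, and a dual solution certifying this factor exists. The case $\alpha=1$ is the original optimality theorem. On Boolean lattices, the number of rounds and the exponent are best possible up to a constant factor. For fixed $\alpha>1$, the exponent remains best possible in this sense among all algorithms that inspect polynomially many cells.

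## 1. Introduction.

Two classical linear programs are solved by greedy algorithms: the transportation problem with Monge costs (Hoffman 1963; Bein et al. 1995), and linear optimization over a submodular polyhedron (Edmonds 1970; Lovász 1983). Queyranne, Spieksma and Tardella (1998) placed both in one dual pair of programs, whose primal variables are indexed by a sublattice $B$ of a product of $k$ chains. Their main theorem says that the greedy solution is optimal for all feasible demands if and only if the cost function is submodular, and that the dual is then solved greedily too. The proof uses *swaps*, which move weight from two cells $a,b$ to $a\vee b$ and $a\wedge b$.

Related exact results cover other constraint structures (Faigle and Kern 1996; Dietrich and Hoffman 2003; Fujishige 2004; Faigle and Peis 2010), other orders of the cells (Rudolf 1998), and continuous chains (Bach 2019). Nickel et al. (2026) give closed formulas for the dual solution when $k=2$. All these results require their exchange inequalities to hold exactly. Less is known when the inequalities fail. Weiß et al. (2016) allow a bounded number of infinite entries per index in a Monge array. Chierichetti et al. (2020) show that a function on the subsets of a $k$-set which is submodular up to an additive error $\epsilon$ lies within $O(k^2\epsilon)$ of a submodular function. Closest to our results, El Halabi and Jegelka (2020) compare the greedy value with the optimum for monotone set functions, and differences of such functions, under a relaxed inequality on all *marginal* values.

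In this paper we relax only the submodular inequality itself, by a factor $\alpha$, on an arbitrary sublattice and with no monotonicity assumption. A round of simultaneous swaps then multiplies the cost by at most $\alpha$, so the question is how many rounds are needed to reach the greedy solution. Hurkens et al. (1988) studied the number of sequential swaps. Treating one coordinate at a time uses a number of rounds at least linear in $k$, and gives a ratio exponential in $k$. The sorting network of Ajtai et al. (1983) uses $O(\log N)$ rounds for a solution made of $N$ equal units, but $N$ is not bounded in terms of the lattice. Nor is it enough to sort most of the weight, since nearly all the cost may sit on cells of exponentially small weight.

Our main result is that $O(\log h)$ rounds always reach the greedy solution exactly, where $h\ge2$ is the height of $B$. This gives the ratio $\alpha^{O(\log h)}$, which is $1+O((\alpha-1)\log h)$ when $\alpha-1=O(1/\log h)$. We do not determine the best constant in the exponent for general $k$. For $\alpha>1$ our dual statement asserts existence only, and we show that for $\alpha=2$ it cannot be made efficient in the oracle model.

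The proof borrows three ideas. The first is the merging network of Batcher (1968). The second is the repeated comparison of independent samples, as in the butterfly tournament of Leighton and Plaxton (1998) and the channel polarization of Arıkan (2009); we analyze it with a potential function that is standard for polar codes (see Guruswami and Xia 2015). The third is the absorption method of Rödl et al. (2006), in which a small reserve is set aside to turn an approximate construction into an exact one. The main work lies in combining them at all scales of weight at once.

In §2 we define the programs, the rounds and the class of costs. Section 3 states and proves the main theorem. Section 4 shows in which respects it is best possible, and §5 applies it to logistics costs with economies of scale.

## 2. Lattices, swaps, and a dual pair of linear programs.

We use the notation of Queyranne et al. (1998). Let $K=\{1,\dots,k\}$, $A_i=\{0,\dots,m(i)\}$ and $A_i^*=A_i\setminus\{0\}$. Let $B$ be a sublattice of $A_1\times\dots\times A_k$ containing $0$, and let $B^*=B\setminus\{0\}$. The *height* $h$ of $B$ is the number of steps in a longest chain, so $h\le\sum_i m(i)$. Given demands $d_{ij}\ge0$ and a cost function $w\colon B\to\mathbb R$ with $w(0)=0$, the programs are

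$$(P)\qquad \min\Big\{w\cdot x:\ \sum_{a\in B:\,a(i)=j}x_a=d_{ij}\ \ (i\in K,\ j\in A_i^*),\quad x\ge0\Big\},$$

$$(D)\qquad \max\Big\{d\cdot y:\ y(a)\le w(a)\ \ (a\in B^*)\Big\},\qquad y(a)=\sum_{i:\,a(i)\ne0}y_{i,a(i)}.$$

We allow a component $x_0$. It has no cost and meets no demand, and we ignore it when comparing solutions.

**The greedy solution.** The Greedy Algorithm repeatedly gives the largest possible value to the largest available element of $B$. By Theorem 3.1(1) of Queyranne et al., it returns a feasible solution $x^G$ whenever $(P)$ is feasible. By construction, the support of $x^G$ is a chain.

No other feasible solution is supported on a chain. Indeed, lay out the weights of such a solution as consecutive intervals of $(0,\infty)$, largest element first. The element at the point $\tau$ has $i$th coordinate at least $j\ge1$ exactly when $\tau\le\sum_{l\ge j}d_{il}$. Thus the demands determine the solution.

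**Rounds of swaps.** Let $[a]$ denote the unit vector of $a\in B$. A *round* takes $x$ to $x'$ if there are reals $\theta_{ab}\ge0$ with

$$x=\sum_{a,b}\theta_{ab}\,([a]+[b]),\qquad x'=\sum_{a,b}\theta_{ab}\,([a\vee b]+[a\wedge b]).$$

Each unit of weight therefore takes part in one swap per round; terms with $a=b$ represent idle weight. A round preserves the constraints of $(P)$. We write $x\to_r x'$ if $r$ rounds take $x$ to $x'$. This relation is preserved by nonnegative linear combinations, so the parts of a vector may be processed in parallel.

**Relaxed submodularity.** For $\alpha\ge1$, call $w$ an *$\alpha$-Monge* function if

$$w(a\vee b)+w(a\wedge b)\le\alpha\,(w(a)+w(b))\qquad\text{for all }a,b\in B.$$

For $\alpha=1$ this is submodularity. For $\alpha>1$, taking $a=b$ shows that $w\ge0$. Nonnegative combinations of $\alpha$-Monge functions are $\alpha$-Monge.

**PROPOSITION 2.1.** *If $f\ge0$ is submodular and $\gamma>0$, then $f^\gamma$ is $2^{|\gamma-1|}$-Monge.*

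PROOF. For $s,t\ge0$, the number $s^\gamma+t^\gamma$ lies between $(s+t)^\gamma$ and $2^{1-\gamma}(s+t)^\gamma$. Apply this to both sides of the submodular inequality. □

## 3. The greedy algorithm and rounds of swaps.

**THEOREM 3.1.** *Let $B$ be a sublattice of a finite product of chains, with $0\in B$ and height $h\ge2$. Let $R=730\lceil\log_2h\rceil$.*

(1) *Every feasible solution of $(P)$ can be transformed into $x^G$ in $R$ rounds.*

*Let $w\colon B\to\mathbb R$ satisfy $w(0)=0$, and let $\alpha\ge1$.*

(2) *If $w$ is $\alpha$-Monge, then $w\cdot x^G\le\alpha^R\operatorname{opt}(P)$ for all feasible demands. Conversely, if $w\cdot x^G\le\alpha\operatorname{opt}(P)$ for all feasible demands, then $w$ is $\alpha$-Monge.*

(3) *If $w$ is $\alpha$-Monge and $C$ is a chain in $B$, then $(D)$ has a feasible solution $y$ with $y(c)\ge\alpha^{-R}w(c)$ for all $c\in C$. This one vector satisfies $d\cdot y\ge\alpha^{-R}\,w\cdot x^G$ for all demands whose greedy solution lies on $C$.*

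PROOF. By Birkhoff's representation theorem (Birkhoff 1967), $B$ is isomorphic to a lattice of subsets of an $h$-element set $E$, under union and intersection. Swaps never leave $B$, and a feasible solution supported on a chain equals $x^G$. For (1) it therefore suffices to bring an arbitrary nonnegative vector $x$, indexed by the subsets of $E$, onto a chain.

For such a vector and $e,f\in E$, define

$$p_x(e)=\sum_{S\ni e}x_S,\qquad \rho_x(e,f)=\sum_{S:\ e\in S,\ f\notin S}x_S,\qquad \sigma_x(e,f)=\rho_x(e,f)+\rho_x(f,e).$$

We call $p_x$ the *degree function*. The function $\sigma_x$ satisfies the triangle inequality, and

$$\rho_x(e,f)-\rho_x(f,e)=p_x(e)-p_x(f).$$

A round preserves $p_x$ and does not increase any $\rho_x(e,f)$.

The sets $\emptyset$ and $E$ are called *trivial*. They are comparable with every set, and a swap involving one of them changes nothing, so their weights may be disregarded. A *list* is a finite multiset of sets, identified with the sum of their unit vectors. A list that is a chain consists, apart from empty sets, of the level sets $\{e:p(e)\ge l\}$, $l=1,2,\dots$, of its degree function $p$.

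Put $\ell=\lceil\log_2h\rceil$ and $t^+=\max\{t,0\}$. We use four claims.

**CLAIM 1.** *The sum of two lists, each a chain with at most $2^j$ members, can be brought onto a chain in $j+1$ rounds.*

PROOF OF CLAIM 1. Batcher (1968) gives a comparator network of depth $j+1$ that merges two sorted sequences of length $2^j$. Pad the lists with empty sets and replace each comparator by a swap. For every $e\in E$ the network sorts the indicators of membership of $e$, so its output is a chain. □

**CLAIM 2.** *Let $T$ be nontrivial, and suppose $\rho_x(e,f)\ge s$ for all $e\in T$, $f\notin T$. Then $x\to_{2\ell}x'$ for some $x'$ with $x'_T\ge s/h^2$.*

PROOF OF CLAIM 2. Give each of these pairs $(e,f)$ its own copy of $x/h^2$. From that copy select weight $s/h^2$ carried by sets that contain $e$ but not $f$. Couple the selections independently. Their sum is then a nonnegative combination, with total coefficient $s/h^2$, of lists $(S_{ef})$ with $e\in S_{ef}$ and $f\notin S_{ef}$. For each such list,

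$$T=\bigcup_{e\in T}\ \bigcap_{f\notin T}S_{ef}.$$

Binary trees of swaps form the intersections in $\ell$ rounds, and their union in $\ell$ more. □

**CLAIM 3.** *For every nonnegative vector $z$ there is $z'$ with $z\to_{720\ell}z'$ and*

$$\rho_{z'}(e,f)\le(p_z(e)-p_z(f))^++h^{-32}\sigma_z(e,f)\qquad\text{for all }e,f\in E.$$

PROOF OF CLAIM 3. We first show that any vector $u$ of total weight $\mu$ can be taken in $r$ rounds to a vector $u'$ with

$$\rho_{u'}(e,f)\le(p_u(e)-p_u(f))^++\mu\,2^{-r/5}\qquad\text{for all }e,f. \tag{3.1}$$

We may assume $\mu=1$. If $S,S'$ are independent with law $u$, one round takes $u$ to the average of the laws of $S\cap S'$ and $S\cup S'$. Treat both laws in the same way, and continue. After $r$ rounds we have an average $u'$ of $2^r$ laws $u_\omega$.

In each round a degree $q$ is replaced by $q^2$ and by $2q-q^2$. Both maps are increasing on $[0,1]$, and their average is $q$. Hence the average over $\omega$ of $(p_{u_\omega}(e)-p_{u_\omega}(f))^+$ equals $(p_u(e)-p_u(f))^+$.

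Let $\Phi(q)=\sqrt{q(1-q)}$. By the Cauchy–Schwarz inequality,

$$\Phi(q^2)+\Phi(2q-q^2)=\Phi(q)\Big(\sqrt{q(1+q)}+\sqrt{(1-q)(2-q)}\Big)\le\sqrt3\,\Phi(q).$$

So the average of $\Phi(p_{u_\omega}(e))$ is at most $(\sqrt3/2)^r\le2^{-r/5}$. Finally, every probability law satisfies

$$\rho(e,f)-(p(e)-p(f))^+=\min\{\rho(e,f),\rho(f,e)\}\le\min\{p(e),1-p(e)\}\le\Phi(p(e)).$$

Averaging over $\omega$ gives (3.1).

We now turn this absolute error into a relative one. Let $M=h^{36}$. Define the *scale* of a nontrivial set $S$ as $\min\{\sigma_z(e,f):e\in S,\ f\notin S\}$. In any vector reached from $z$, the nontrivial sets of the support have positive scale, and the sets of scale less than $\tau$ have total weight at most $h^2\tau$.

For each even integer $j$, let $z^j$ be the part of $z$ on sets with scale in $[M^{j-1},M^{j+1})$. Apply (3.1) to all these parts in parallel, with $r=360\ell$. Since $2^{-r/5}\le M^{-2}$, the error term for $z^j$ is at most $h^2M^{j-1}$.

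Consider a pair with $M^j\le\sigma_z(e,f)<M^{j+1}$, where $j$ is even. No set in a part of higher index separates $e$ from $f$, before or after the rounds. The parts of lower index have total weight at most $h^2M^{j-1}$. This bounds both their contribution to $\rho(e,f)$ and the difference between $p_{z^j}(e)-p_{z^j}(f)$ and $p_z(e)-p_z(f)$. The new value of $\rho(e,f)$ thus exceeds $(p_z(e)-p_z(f))^+$ by at most

$$3h^2M^{j-1}\le h^{-32}\sigma_z(e,f).$$

A second pass, with odd $j$ and the same scales, treats the remaining pairs with $\sigma_z(e,f)>0$. As $\rho$ never increases, the inequalities from the first pass survive, and pairs with $\sigma_z(e,f)=0$ need no treatment. □

Now fix $x$, and write $p,\rho,\sigma$ for $p_x,\rho_x,\sigma_x$. Elements with $\sigma(e,f)=0$ lie in the same sets of the support and may be identified, which only lowers $h$. If a single element remains, there is nothing to prove. We therefore assume that $h\ge2$ and that $\sigma$ is a metric.

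**CLAIM 4.** *There is an ordering $e_1,\dots,e_h$ of $E$ such that the numbers*

$$s_v=\min\{\rho(e_i,e_j):i\le v<j\}\qquad(1\le v<h)$$

*satisfy $\sigma(e_v,e_{v+1})\le h^3s_v$.*

PROOF OF CLAIM 4. Let $Q\subseteq E$ have diameter $\Delta>0$ in the metric $\sigma$. We split $Q$ into nonempty parts $Q',Q''$ such that $\rho(e,f)\ge\Delta/(2h^2)$ for $e\in Q'$, $f\in Q''$.

If the values of $p$ on $Q$ span an interval of length at least $\Delta/(2h)$, split at the largest gap between them, with the larger values in $Q'$. Then $\rho(e,f)\ge p(e)-p(f)\ge\Delta/(2h^2)$.

Otherwise, sort $Q$ by distance from one end of a diameter, and split at the largest gap between these distances. Then $\sigma(e,f)\ge\Delta/h$ across the split, so

$$\rho(e,f)=\tfrac12\big(\sigma(e,f)+p(e)-p(f)\big)\ge\Delta/(4h)\ge\Delta/(2h^2).$$

Split $E$ recursively in this way, always listing $Q'$ before $Q''$. If $i\le v<j$, the set whose split separates $e_i$ from $e_j$ contains $e_v$ and $e_{v+1}$. Its diameter is at least $\sigma(e_v,e_{v+1})$, and the claim follows from $2h^2\le h^3$. □

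**(1)** We shall set aside a small reserve, apply Claim 3 to the remainder, cut the result into standard pieces using one part of the reserve, and reassemble the pieces using the other part.

*Notation.* Two orders on $E$ are used. First, name the elements $1,\dots,h$ so that $p(1)\ge\dots\ge p(h)$. Put $C_t=\{1,\dots,t\}$ for $0\le t\le h$, and $g_t=p(t)-p(t+1)$ for $1\le t<h$. Our target is the chain $(C_t)$.

Second, take the ordering of Claim 4, and put $G_v=\{e_1,\dots,e_v\}$ for $0\le v\le h$. A *position* is an integer $v$ with $1\le v<h$, thought of as lying between $e_v$ and $e_{v+1}$. It is an *ascent* of $S$ if $e_v\notin S$ and $e_{v+1}\in S$. Let $W_t$ be the set of ascents of $C_t$. Then

$$\sum_{t:\,v\in W_t}g_t=(p(e_{v+1})-p(e_v))^+\le h^3s_v. \tag{3.2}$$

For an interval $Q=\{e_i,\dots,e_j\}$, define the *piece* $S\langle Q\rangle=G_{i-1}\cup(S\cap Q)$. If no ascent of $S$ is interior to $Q$, this piece is one of $G_0,\dots,G_h$. A set $V$ of positions divides $e_1,\dots,e_h$ into intervals. Let $\Pi(S,V)$ be the list of the corresponding pieces of $S$. It is a chain with degree function $\mathbf 1_S+\sum_{v\in V}\mathbf 1_{G_v}$. By Claim 1,

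$$[S]+\sum_{v\in V}[G_v]\ \to_{\ell+1}\ \Pi(S,V). \tag{3.3}$$

We call this operation *cutting $S$ at $V$*.

For each position $v$, put

$$H_v=\{t:g_t\ge s_v/(2h)\},\qquad \psi_v=\mathbf 1_{E\setminus G_v}+\sum_{t\in H_v}\mathbf 1_{C_t}.$$

We have

$$\psi_v(e)>\psi_v(f)\quad\Longrightarrow\quad\rho(e,f)\ge s_v/(2h). \tag{3.4}$$

Indeed, if $e\le t<f$ for some $t\in H_v$, then $\rho(e,f)\ge g_t$. Otherwise $\psi_v(e)>\psi_v(f)$ forces $e\notin G_v$ and $f\in G_v$, and no $C_t$ with $t\in H_v$ separates $e$ from $f$. Then $|p(e)-p(f)|\le s_v/2$, so $\rho(e,f)\ge\rho(f,e)-s_v/2\ge s_v/2$.

Let $\Lambda(V)$ be the list of the nontrivial sets among $\{e:\sum_{v\in V}\psi_v(e)\ge l\}$, $l=1,2,\dots$. It is a chain with at most $h^2$ members, and its degree function is $\sum_{v\in V}\psi_v$ up to a constant.

*Step 1: setting aside the reserve.* Define

$$q_v=h^{-9}s_v,\qquad g'_t=g_t-\sum_{v:\,t\in H_v}q_v,\qquad V_t=\{v:s_v\ge h^{13}g'_t\},\qquad\beta=h^{-14}.$$

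Since $t\in H_v$ implies $s_v\le2hg_t$, we have $0\le g'_t\le g_t$. Also

$$\sum_{t:\,v\in V_t}g'_t\le h^{-12}s_v. \tag{3.5}$$

Form a collection $\mathcal L$ of triples $(S,V,\mu)$, in which $\mu$ is called the weight. For each $t$, it contains

$$(C_t,\,V_t,\,(1-\beta)g'_t)\qquad\text{and}\qquad(C_t,\,W_t,\,\beta g'_t).$$

By (3.2) and (3.5), the total weight $b_v$ of these triples with $v\in V$ is at most $(h^{-12}+h^{-11})s_v\le q_v$. Complete $\mathcal L$ with the triples $(\emptyset,\{v\},q_v-b_v)$. For every $v$, the triples with $v\in V$ now have total weight exactly $q_v$.

The reserve is $x^1+x^2$, where

$$x^1=\sum_vq_v[G_v],\qquad x^2=\sum_{(S,V,\mu)\in\mathcal L}\mu\,\Lambda(V).$$

It is a sum of at most $3h^3$ terms $\mu[T]$. Each term satisfies $\rho(e,f)\ge h^8\mu/2$ for $e\in T$, $f\notin T$. For the terms of $x^1$ this follows from the definition of $s_v$. For a term of $x^2$, some $v\in V$ has $\psi_v(e)>\psi_v(f)$, and we use (3.4) and $\mu\le q_v$.

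Give each term its own copy of $x/(3h^3)$. Claim 2 produces from it weight at least $h^3\mu/6\ge\mu$ on $T$. Hence

$$x\ \to_{2\ell}\ z+x^1+x^2\qquad\text{for some }z\ge0,$$

and $\sigma_z\le\sigma$. Up to a constant, the reserve has degree function $\sum_vq_v\sum_{t\in H_v}\mathbf 1_{C_t}$. Therefore $p_z(t)-p_z(t+1)=g'_t$ for all $t$.

*Step 2: nearly sorting the remainder.* Claim 3 takes $z$ to a vector $z'$ with the same degree function and with

$$\rho_{z'}(e,f)\le\sum_{t:\,e\le t<f}g'_t+h^{-32}\sigma(e,f). \tag{3.6}$$

Call the intervals determined by $V_t$ the *$t$-blocks*. By Claim 4, each has diameter at most $h\cdot h^3\cdot h^{13}g'_t=h^{17}g'_t$. A $t$-block $Q$ is *active* if $U=C_t\cap Q$ is neither $\emptyset$ nor $Q$. For an active $t$-block,

$$\sum_{S:\,S\cap Q=U}z'_S\ \ge\sum_{t':\,C_{t'}\cap Q=U}g'_{t'}\ -\ \beta g'_t. \tag{3.7}$$

To see this, let $e=\max U$ and $f=\min(Q\setminus U)$, in the numerical order. The sum on the right equals $p_z(e)-p_z(f)$, which is at most $\rho_{z'}(e,f)$. Suppose $S$ contains $e$ but not $f$, and $S\cap Q\ne U$. Then $S$ either misses an element $e'<e$ of $Q$ or contains an element $f'>f$ of $Q$. By (3.6), applied to the pairs $(e,e')$ and $(f',f)$, such sets have total weight at most $h\cdot h^{-32}\cdot h^{17}g'_t=\beta g'_t$.

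*Step 3: cutting into standard pieces.* Regard $z'$ as a finite collection of *portions*, each a set with a weight. Portions will receive marks. A portion may be subdivided, and its parts inherit its marks.

Process the indices $t$ in order of nonincreasing $g'_t$, so that the partitions into blocks become successively finer. For each active $t$-block $Q$, give the mark $(t,Q)$ to portions of total weight $(1-\beta)g'_t$ such that

- their sets $S$ satisfy $S\cap Q=C_t\cap Q$, and
- they carry no earlier mark whose block meets $Q$.

This is possible. Suppose a portion satisfying the first condition has an earlier mark $(t',Q')$ with $Q'$ meeting $Q$. Then $t'\ne t$, the block $Q'$ is the unique $t'$-block containing $Q$, and $C_{t'}\cap Q=C_t\cap Q$. Each such $t'$ excludes weight at most $g'_{t'}$. By (3.7), weight at least $(1-\beta)g'_t$ remains.

The marked blocks of any one portion are disjoint. Cut each portion at the positions that bound its marked blocks, and at all its ascents that are not interior to a marked block. We check that $x^1$ holds enough weight on each $G_v$ to do so.

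Position $v$ bounds a $t$-block only if $v\in V_t$, and then it bounds two. By (3.5), cuts of the first kind need weight at most $2h^{-12}s_v$.

By (3.6) and Claim 4, the portions with an ascent at $v$ have weight at most

$$\sum_{t:\,v\in W_t}g'_t+h^{-29}s_v.$$

For each $t$ with $v\in W_t\setminus V_t$, weight $(1-\beta)g'_t$ of these portions has $v$ interior to a marked $t$-block. Different $t$ account for different portions, because their blocks meet. By (3.2) and (3.5), cuts of the second kind therefore need weight at most $(h^{-12}+h^{-11}+h^{-29})s_v$.

The total is at most $(3h^{-12}+2h^{-11})s_v\le q_v$. By (3.3), all the cuts can be made in parallel, and $z'+x^1\to_{\ell+1}z''$. Here $z''$ is the sum of

$$\sum_t\ \sum_{Q\text{ an active }t\text{-block}}(1-\beta)g'_t\,\big[C_t\langle Q\rangle\big] \tag{3.8}$$

and a combination of $[G_0],\dots,[G_h]$.

*Step 4: reassembling.* The vector

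$$z^*=\sum_{(S,V,\mu)\in\mathcal L}\mu\,\Pi(S,V)$$

is also the sum of (3.8) and a combination of $[G_0],\dots,[G_h]$. Up to constants, both $z''$ and $z^*$ have degree function $\sum_tg'_t\mathbf 1_{C_t}+\sum_vq_v\mathbf 1_{G_v}$. The functions $\mathbf 1_{G_1},\dots,\mathbf 1_{G_{h-1}}$ are linearly independent modulo constants. Hence $z''=z^*$ apart from trivial sets.

Apart from trivial sets, the whole current vector is thus

$$z''+x^2=\sum_{(S,V,\mu)\in\mathcal L}\mu\,\big(\Pi(S,V)+\Lambda(V)\big).$$

Each list $\Pi(S,V)+\Lambda(V)$ is a sum of two chains with at most $h^2$ members each. Claim 1 brings it onto a chain in $2\ell+1$ rounds. Up to a constant, its degree function is

$$\mathbf 1_S+\sum_{v\in V}\sum_{t\in H_v}\mathbf 1_{C_t}.$$

Since $S$ is one of the $C_t$, this function is nonincreasing on $1,\dots,h$, and all its level sets belong to $(C_t)$. So all the lists end on the same chain.

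The four steps use $2\ell+720\ell+(\ell+1)+(2\ell+1)\le R$ rounds. This proves (1).

**(2)** If $w$ is $\alpha$-Monge and one round takes $x$ to $x'$, then $w\cdot x'\le\alpha\,w\cdot x$. Apply (1) to an optimal solution.

For the converse, take $a,b\in B$ and the demands met by $[a]+[b]$. The vector $[a\vee b]+[a\wedge b]$ is feasible and lies on a chain, so it is $x^G$. Hence

$$w(a\vee b)+w(a\wedge b)\le\alpha\operatorname{opt}(P)\le\alpha(w(a)+w(b)).$$

**(3)** Suppose no such $y$ exists. By Farkas' lemma there are $x\ge0$ on $B^*$ and $x'\ge0$ on $C\setminus\{0\}$ that meet the same demands and satisfy $w\cdot x<\alpha^{-R}\,w\cdot x'$. Since $x'$ lies on a chain, it is the greedy solution for these demands, contradicting (2). The last assertion follows from $d\cdot y=\sum_cx^G_c\,y(c)$. □

For $\alpha=1$, part (2) is the characterization of Queyranne et al., and part (3) gives a feasible dual solution that is tight along the greedy path, as their Dual Phase does.

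For $\alpha>1$, Claim 2 alone gives the ratio $h^3\alpha^{2\ell}$. It yields $g_tw(C_t)\le h^2\alpha^{2\ell}\,w\cdot x$ for each nontrivial $C_t$ in the support of $x^G$, and $E$ is obtained in the same way from unions only. This cruder bound is numerically smaller unless $\alpha$ is close to $1$. It does not tend to $1$ with $\alpha$, however, whereas the exponent in Theorem 3.1 is proportional to $\log\alpha$ throughout.

Part (1) does not involve $w$, so it also applies to other relaxations. Suppose that $\phi\colon\mathbb R\to\mathbb R$ is concave and nondecreasing, and that

$$\tfrac12\big(w(a\vee b)+w(a\wedge b)\big)\le\phi\big(\tfrac12(w(a)+w(b))\big)\qquad\text{for all }a,b\in B.$$

For a feasible $x$ of total weight $\mu>0$, Jensen's inequality in each round gives $w\cdot x^G\le\mu\,\phi^{(R)}(w\cdot x/\mu)$, where $\phi^{(R)}$ is the $R$th iterate of $\phi$.

## 4. Worst cases and oracle lower bounds.

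We identify $\{0,1\}^k$ with the Boolean lattice $2^K$, whose height is $k$.

**PROPOSITION 4.1.** (i) *For $B=2^K$ and every $\alpha\ge1$, some instance with an $\alpha$-Monge cost has $w\cdot x^G\ge\alpha^{\log_2h}\operatorname{opt}(P)>0$. In particular, at least $\log_2h$ rounds can be necessary.*

(ii) *For an ordinary transportation problem with $n$ origins whose permitted cells form a sublattice, $\lceil\log_2n\rceil$ rounds suffice. If $n$ is a power of two and $1\le\alpha<2$, the worst ratio over $n\times n$ problems with nonnegative $\alpha$-Monge costs is exactly $n^{\log_2\alpha}$.*

PROOF. (i) Let $\gamma=1+\log_2\alpha$ and $w(S)=|S|^\gamma$, which is $\alpha$-Monge by Proposition 2.1. Let all demands be $1$. The greedy solution $[K]$ costs $k^\gamma$, while the singletons cost $k$.

(ii) Split the origins into a lower and an upper half, and let $\mu$ be the weight shipped from the lower half. Rank all the weight by destination, breaking ties arbitrarily. Call the first $\mu$ units low and the others high. The high weight from lower origins equals the low weight from upper origins. Swap these against each other in one round.

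The weight now forms two groups, one for each half of the origins, and every cell of the first group lies below every cell of the second. Continue within both groups in parallel. After $\lceil\log_2n\rceil$ rounds each group has one origin, and the support is a chain.

For the lower bound we use the familiar book-shifting example for concave costs (see Gangbo and McCann 1996). Let $\gamma=1-\log_2\alpha$ and $w(i,j)=|j-i+1|^\gamma$ for $1\le i,j\le n$, with unit demands. This cost is $\alpha$-Monge by Proposition 2.1. The greedy solution is the diagonal, of cost $n$. The cells $(i+1,i)$ for $i<n$, together with $(1,n)$, cost $n^\gamma$. □

The next result shows that no efficient algorithm has an exponent of smaller order than that of the Greedy Algorithm. Its proof uses the hidden-set technique for value oracles (see, for example, Svitkina and Fleischer 2011).

**PROPOSITION 4.2.** *Fix $\alpha>1$. Let $B=2^K$ with $k=r^4$, where $r$ is a sufficiently large integer, and let all demands be $1$. Consider a randomized algorithm that has access to $w$ only through a value oracle and returns a feasible solution of $(P)$. Suppose it queries or outputs at most $\exp(r/4)$ cells in total. Then, for some $\alpha$-Monge $w$, its solution costs at least $\frac14\alpha^{(\log_2h)/4}\operatorname{opt}(P)$ with probability at least $1/2$.*

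PROOF. Let $\gamma=1+\log_2\alpha$. Place the elements of $K$ independently and uniformly in classes $T_1,\dots,T_r$. We define a random cost $w$ and a fixed cost $w_0$ that differ at any fixed $S$ with probability at most $r\exp(-r/3)$.

If $\gamma\le2$, let

$$w(S)=\min\Big\{r^2,\ \sum_l\min\{|S\cap T_l|,2r\}\Big\}^\gamma,\qquad w_0(S)=\min\{r^2,|S|\}^\gamma.$$

The function $w$ is a power of a matroid rank function, so it is $\alpha$-Monge. Fix a subset of $S$ of size $\min\{r^2,|S|\}$. We have $w(S)=w_0(S)$ unless this subset has more than $2r$ elements in some class, and Chernoff's bound gives the stated probability. The classes show that $\operatorname{opt}(P)\le r(2r)^\gamma$. Since $w_0(S)\ge r^{2\gamma}|S|/k$, every feasible solution has $w_0$-cost at least $r^{2\gamma}$.

If $\gamma>2$, let $w(S)=j^\gamma$ when $S$ is a union of $j$ nonempty classes, and $w(S)=r^\gamma$ otherwise. Let $w_0(S)=r^\gamma$ for $S\ne\emptyset$, and $w_0(\emptyset)=0$. For two unions of classes, the $\alpha$-Monge inequality follows from Proposition 2.1. For any other pair, its right side is at least $\alpha r^\gamma\ge2r^\gamma$, so it holds as well. If $w(S)\ne w_0(S)$, the larger of $S$ and $K\setminus S$ misses some class. This has probability at most $r(1-1/r)^{k/2}\le r\exp(-r/3)$. Here $\operatorname{opt}(P)\le r$, and every feasible solution has $w_0$-cost at least $r^\gamma$.

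Run the algorithm on $w_0$. With probability at least $1-r\exp(-r/12)\ge1/2$, the two costs agree on all cells that it queries or outputs. In that event it behaves identically on $w$, and its ratio is at least $r^{\gamma-1}/4=\frac14\alpha^{(\log_2h)/4}$. Averaging yields a single $w$ as required. □

The Greedy Algorithm attains the guarantee of Theorem 3.1(2) without evaluating $w$. The dual solution of part (3), in contrast, can be hard to find.

**PROPOSITION 4.3.** *Let $B=2^K$ with $k$ sufficiently large. Give element $1$ demand $2$ and all other elements demand $1$. For every randomized algorithm making at most $(3/2)^k/50$ value queries, there is a $2$-Monge $w$ for which $(D)$ has a positive optimum, but the algorithm fails with probability at least $1/2$ to return a feasible $y$ of positive value.*

PROOF. Place the elements independently and uniformly in three classes $T_1,T_2,T_3$. Let $w$ be $0$ on unions of classes and $1$ elsewhere; this function is $2$-Monge. Run the algorithm on the cost that is $0$ on $\emptyset,K$ and $1$ elsewhere, and let $y$ be its output.

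A fixed nontrivial set is a union of classes with probability at most $6(2/3)^k$. So, with probability at least $5/6$, the algorithm also returns $y$ on $w$, and $w(\{1\})=1$. The greedy cost is then $1$, and the optimum is positive by Theorem 3.1.

Suppose $y$ is feasible for $w$ and has value $y(K)+y_1>0$. The three numbers $y(T_l)$ are nonpositive and their sum exceeds $-y_1$, so each exceeds $-y_1$. The class containing $1$ is therefore the only one with $y(T_l\setminus\{1\})\le-y_1$. Given $y$ and the classes of the other elements, this has probability at most $1/3$. Averaging completes the proof. □

## 5. A class of problems with nearly submodular costs.

Queyranne et al. (1998, §5) study multi-index transportation problems in which resources of $k$ types lie on a line. Resource $j\ge1$ of type $i$ has abscissa $f_i(j)$, nondecreasing in $j$. A cell $a$ is a cluster with one resource of each type, and the permitted clusters form a sublattice, to which we adjoin $0$ at no cost. By their Proposition 5.1, the diameter

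$$\operatorname{diam}_J(a)=\max_{i,i'\in J}|f_i(a(i))-f_{i'}(a(i'))|$$

is submodular for every nonempty set $J$ of types.

Economies or diseconomies of scale lead to costs of the form

$$w(a)=\sum_Jc_J\operatorname{diam}_J(a)^{\gamma_J},\qquad c_J\ge0,\quad|\gamma_J-1|\le\epsilon<1.$$

These need not be submodular, even for $k=2$, but they are $2^\epsilon$-Monge by Proposition 2.1. By Theorem 3.1, the single greedy sweep along the line is within a factor $2^{\epsilon R}=h^{O(\epsilon)}$ of the optimum for all such costs at once.

Suppose, in particular, that only pairs $J$ occur and that each type has at most $n$ resources. The projection of $x^G$ on two coordinates lies on a chain, so it is the greedy solution of the projected problem. Proposition 4.1(ii), applied to each term, improves the factor to $2^{\epsilon\lceil\log_2n\rceil}$. The example in its proof attains this value when $n$ is a power of two.
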